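\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\hat{\mathcal{D}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Expected Performance Bound for\\
Domain Adaptation in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) can compensate for a small target dataset by also training on a large but biased source dataset. The main theorem of Chen, Zhang, Mishra and Paternain bounds the expected temporal difference (TD) error of this scheme by a variance term, a dynamics gap term, and an exponentially small term for unobserved state-action pairs. This paper gives a short proof, which splits the TD residual on one fresh transition into three orthogonal terms. The published statement needs one correction. It is asserted for every dataset, and a two-state example shows that this is false. We prove the published inequality, with unchanged constants, on average over the dataset, and also for exactly those individual datasets on which it can hold for all dynamics and weights. Both statements follow from one bound that is valid for every dataset and is attained in the example. The bound under full coverage and the closed-form optimal weight follow as published.
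\end{abstract}

\section{Introduction}

An offline reinforcement learning (RL) agent must learn from transitions that were recorded in advance. When few of them come from the environment of interest, it is natural to add transitions from a simulator. Doing so lowers the variance of the learned $Q$-function and introduces a bias, so the outcome depends on the weight given to each dataset.

\citet{chen2026} quantify this trade-off in the tabular setting. Their central result is the \emph{expected performance bound} (their Theorem~1), from which they derive the optimal weight and on which they build their later guarantees. The subject of this work is a shorter proof of that bound, together with the conditions under which it is true. We first review the work that the argument draws on.

\subsection{Related Work}

\paragraph{Domain adaptation with weighted losses.}
\citet{bendavid2010} analyze classifiers that minimize a convex combination of source and target errors. In RL, \citet{lazaric2011} observe that fitted $Q$-iteration on pooled samples regresses on the Bellman operator of an averaged environment. We borrow this mixture viewpoint. Other transfer estimators use importance weights \citep{tirinzoni2018} or a joint penalized fit \citep{luo2026}, and their guarantees take a different form.

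\paragraph{Offline reinforcement learning with limited samples.}
The closest work is \citet{chen2026}, which contains the only earlier proof of the bound that we know of. The framework, the constants, the closed form of the update and the optimal weight are all theirs, and the bias-variance formula \eqref{eq:exact} below also arises in the course of their proof. They find the update by differentiation, expand the difference of two TD errors, compute the variance and the bias separately, and pass each through the law of total probability. This takes more than thirty displays (their Appendices A.1 and A.2).

\paragraph{Regression with unobserved inputs.}
Splitting a prediction error into noise, variance and bias is a textbook idea \citep[Section~7.3]{hastie2009}, as is the separate treatment of empty cells for partitioning estimates \citep[Chapter~4]{gyorfi2002}. The total probability of the inputs absent from a sample is the \emph{missing mass}, which goes back to \citet{good1953}. The estimate of its mean that we use is noted by \citet[Section~1.1]{berend2012}. We apply these ideas directly and invoke no result of the above works.

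\subsection{Main Contributions}
This paper makes three contributions.
\begin{itemize}
\item We derive the expected performance bound from a single orthogonal decomposition (Theorem~\ref{thm:main}). Squaring it once cancels the optimal TD error and produces the variance and the bias together. The exponential term is then a bound on the probability that a fresh state-action pair is new.
\item We show that the published statement cannot be proved for every dataset, because it is false in that form (Section~\ref{sec:example}). Theorem~\ref{thm:main} establishes it on average, and on every dataset whose missing mass is at most the exponential factor. Proposition~\ref{prop:converse} shows that it can fail on every other dataset.
\item We recover Theorem~2 and Corollaries~1 and~2 of \citet{chen2026} without change.
\end{itemize}
Their worst-case and convergence theorems are separate results, and we make no claim about them.

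\section{Weighting Target and Source Errors}\label{sec:setup}

We work in the setting of \citet{chen2026}. Let $\mathcal{S}$ and $\mathcal{A}$ be finite, write $x=(s,a)$ for an element of $\X=\mathcal{S}\times\mathcal{A}$, and fix a reward $r:\X\to\mathbb{R}$ and a discount factor $\gamma\in[0,1)$. The target domain $\D$ generates a transition $(x,s')$ by drawing $x$ with probability $P_\D(x)$ and then $s'$ with probability $P_\D(s'\mid x)$. The source domain $\D'$ does the same with $P_{\D'}$.

Fix an iteration $k$ and its $Q$-function $Q^k$. The \emph{label} of a transition is its sampled Bellman backup
\[
Y=r(x)+\gamma V^k(s'),
\]
where $V^k(s')=\max_{a'}Q^k(s',a')$ for $Q$-learning and $V^k(s')=\sum_{a'}\pi(a'\mid s')Q^k(s',a')$ for actor-critic methods. (If $a'$ is sampled too, regard it as part of the transition.) The mean labels at $x$ in the two domains are the exact Bellman backups, which we abbreviate as
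\[
m(x)=\mathcal{B}_\D Q^k(x),\qquad m'(x)=\mathcal{B}_{\D'}Q^k(x).
\]
The variance of the label at $x$ in the target domain is $\sigma^2(x)$.

The target dataset consists of $N\ge1$ transitions $(x_i,\hat s_i')$ with labels $Y_i$. Let $\Dh=\{x_1,\dots,x_N\}$ be the set of observed pairs, let $N(x)$ be the number of occurrences of $x$, and put $P_{\Dh}(x)=N(x)/N$. Writing $X$ for the random pair of a transition, the target, source and empirical temporal difference (TD) errors of $Q:\X\to\mathbb{R}$ are
\[
\Err_\D(Q)=\E_\D\big[(Q(X)-Y)^2\big],\quad
\Err_{\D'}(Q)=\E_{\D'}\big[(Q(X)-Y)^2\big],\quad
\Err_{\Dh}(Q)=\frac1N\sum_{i=1}^N(Q(x_i)-Y_i)^2 .
\]
The ideal update and the update with weight $\lambda$ are
\begin{equation}\label{eq:updates}
Q^{k+1}=\argmin_Q\ \Err_\D(Q),\qquad
Q^{k+1}_\lambda=\argmin_Q\ (1-\lambda)\Err_{\Dh}(Q)+\lambda\Err_{\D'}(Q).
\end{equation}
The quantity to be bounded is the expected excess TD error
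\begin{equation}\label{eq:R}
R=\E_{\hat s'}\big[\Err_\D(Q^{k+1}_\lambda)\big]-\Err_\D(Q^{k+1}),
\end{equation}
where $\E_{\hat s'}$ averages over the next states $\hat s_1',\dots,\hat s_N'$ with $x_1,\dots,x_N$ held fixed. Thus $R$ depends on the dataset only through its pairs.

\section{Performance Guarantees and Their Sharpness}

The following assumptions are those of \citet{chen2026}.

\begin{assumption}\label{as:sampling}
The target transitions are drawn independently from $\D$, and the source error $\Err_{\D'}$ in \eqref{eq:updates} is evaluated exactly.
\end{assumption}

\begin{assumption}\label{as:ratio}
$P_\D$ and $P_{\D'}$ are positive on $\X$. The numbers $\beta_u\ge\beta_l>0$, which may depend on $x_1,\dots,x_N$, satisfy $\beta_l\le P_{\Dh}(x)/P_{\D'}(x)\le\beta_u$ for all $x\in\Dh$. The weight satisfies $\lambda\in(0,1]$, and $\lambda=0$ is also allowed when $\Dh=\X$.
\end{assumption}

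\begin{remark}
As in the original proof, $Q^k$ is a fixed function that does not depend on the dataset. This covers every iterate of the ideal update in \eqref{eq:updates}. Nothing else about $Q^k$ is used.
\end{remark}

We first identify the two updates. Let $\bar Y(x)$ be the average of the $N(x)$ labels observed at $x$, and let
\[
w(x)=\frac{(1-\lambda)P_{\Dh}(x)}{(1-\lambda)P_{\Dh}(x)+\lambda P_{\D'}(x)}
\]
be the share of the target dataset in the total weight at $x$. For $x\notin\Dh$ we have $w(x)=0$, and we set $\bar Y(x)=m(x)$ by convention.

\begin{proposition}\label{prop:means}
Under Assumptions~\ref{as:sampling} and~\ref{as:ratio}, $Q^{k+1}=m$ and $Q^{k+1}_\lambda=w\bar Y+(1-w)m'$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:means}.
\end{proof}

The bound involves the dynamics gap, the normalized variance and the smallest target probability,
\[
\xi=\max_{x\in\X}\,(m'(x)-m(x))^2,\qquad
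\varsigma=\max_{x\in\Dh}\frac{\sigma^2(x)}{N(x)},\qquad
C=\min_{x\in\X}P_\D(x),
\]
together with the coefficients
\[
u=\frac{1-\lambda}{1-\lambda+\lambda/\beta_u},\qquad
v=\frac{\lambda}{(1-\lambda)\beta_l+\lambda}.
\]
In this notation, Theorem~1 of \citet{chen2026} asserts for every dataset that
\begin{equation}\label{eq:published}
R\le u^2\varsigma+\big(v^2+e^{-NC}\big)\xi .
\end{equation}
Whether this is true is governed by the missing mass $M=\sum_{x\notin\Dh}P_\D(x)$.

\begin{theorem}[Expected Performance Bound]\label{thm:main}
Let Assumptions~\ref{as:sampling} and~\ref{as:ratio} hold. For every iteration $k$ and every dataset,
\begin{equation}\label{eq:main}
R\le(1-M)\big(u^2\varsigma+v^2\xi\big)+M\xi .
\end{equation}
In particular, \eqref{eq:published} holds for every dataset with $M\le e^{-NC}$. Moreover, for each $\lambda\in(0,1]$, it holds on average over $x_1,\dots,x_N$:
\begin{equation}\label{eq:average}
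\E[R]\le\E\Big[u^2\varsigma+\big(v^2+e^{-NC}\big)\xi\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The expectation on the right of \eqref{eq:average} is there because $\beta_l$, $\beta_u$ and $\varsigma$ depend on the dataset. It disappears if they are replaced by bounds that hold for all datasets. The next result shows that the condition $M\le e^{-NC}$ cannot be relaxed.

\begin{proposition}[Sharpness]\label{prop:converse}
Let $|\mathcal{S}|\ge2$ and $\gamma>0$. Fix any pair distributions $P_\D$ and $P_{\D'}$, pairs $x_1,\dots,x_N$, and constants $\beta_l,\beta_u$ as in Assumption~\ref{as:ratio}. If $M>e^{-NC}$, then there are a reward, target and source dynamics, and a weight $\lambda\in(0,1)$ for which \eqref{eq:published} fails at $k=1$, starting from $Q^0=0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{remark}
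The discrepancy comes from one step in Appendix~A.2 of \citet{chen2026}, where the probability of $x\notin\Dh$ is evaluated as $(1-P_\D(x))^N$. That value is correct when the pair is fixed and the dataset is random. At that point of their proof, however, the dataset is fixed and the pair is random, so the probability is $M$. The two computations agree only after averaging over both, which is what \eqref{eq:average} does.
\end{remark}

The correction does not affect the bound under full coverage or the optimal weight. Setting $M=0$ in \eqref{eq:main} gives Theorem~2 of \citet{chen2026}.

\begin{corollary}[Full Coverage]\label{cor:cover}
Under the assumptions of Theorem~\ref{thm:main}, if $\Dh=\X$, then $R\le u^2\varsigma+v^2\xi$ for every $\lambda\in[0,1]$.
\end{corollary}

\begin{corollary}[Optimal Weight]\label{cor:weight}
As functions of $\lambda\in[0,1]$, the right-hand sides of \eqref{eq:published} and \eqref{eq:main} are minimized at $\lambda^*=0$ if $\varsigma=0$, and at $\lambda^*=1$ if $\xi=0$. If $\beta_l=\beta_u=\beta$ and $\varsigma+\xi>0$, they are minimized at
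\[
\lambda^*=\frac{\beta\varsigma}{\beta\varsigma+\xi}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

\section{Numerical Example}\label{sec:example}

The following instance can be checked by hand. It refutes \eqref{eq:published} for individual datasets and attains \eqref{eq:main}.

\paragraph{Environment.}
Take $\mathcal{S}=\{0,1\}$, a single action, and $r(s)=s$. The target dynamics keep the state and the source dynamics flip it. Both domains sample states uniformly, so $C=1/2$. Starting from $Q^0=0$ gives $Q^1=r$. At $k=1$ we therefore have $m=(0,1+\gamma)$, $m'=(\gamma,1)$, $\varsigma=0$ and $\xi=\gamma^2$. Let $\gamma>0$ and $\lambda=1/2$.

\paragraph{Results.}
Suppose that all $N$ samples are at state $0$. We can take $\beta_l=\beta_u=2$, so that $v=1/3$. Since $Q^2_\lambda=(\gamma/3,1)$,
\[
R=\frac12\cdot\frac{\gamma^2}{9}+\frac12\cdot\gamma^2=\frac59\gamma^2 .
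\]
The right-hand side of \eqref{eq:published} is $(1/9+e^{-N/2})\gamma^2$, which is smaller for every $N\ge2$ because $e^{-1}<4/9$. The same values arise when all samples are at state $1$. Table~\ref{tab:example} lists all cases for $N=2$, where \eqref{eq:published} fails with probability $1/2$ and holds on average.

\begin{table}[ht]
\centering
\caption{The excess TD error and the two bounds for $N=2$, in units of $\gamma^2$.}
\label{tab:example}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
\hline\hline
Dataset & Probability & $\beta_l=\beta_u$ & $R$ & Bound \eqref{eq:main} & Bound \eqref{eq:published}\\
\hline
One state observed & $1/2$ & $2$ & $5/9\approx0.556$ & $5/9$ & $\approx0.479$\\
Both states observed & $1/2$ & $1$ & $1/4$ & $1/4$ & $\approx0.618$\\
\hline
Average & & & $29/72\approx0.403$ & $29/72$ & $\approx0.548$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

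The weighted update is a convex combination of a target sample mean and a source mean, so its residual on a fresh transition is a sum of three orthogonal terms. This gives the expected performance bound in a few lines. For a given dataset, the unobserved pairs contribute at most $M\xi$, and the published term $e^{-NC}\xi$ bounds the mean of that contribution. The optimal weight is the same in both forms. Like the original, the argument treats $Q^k$ as fixed, and the case where $Q^k$ was fitted on the same target transitions would need a separate analysis.

\appendix

\section{Omitted Proofs}

Appendices~\ref{app:means} and~\ref{app:main} together form the complete proof of the main theorem.

\subsection{Proof of Proposition~\ref{prop:means}}\label{app:means}

\begin{proof}
Since $\E[(c-Y)^2]=(c-\E Y)^2+\Var Y$ for every constant $c$, a mean squared error $\E[(Q(X)-Y)^2]$ is minimized exactly when $Q(x)=\E[Y\mid X=x]$ at every pair of positive probability. For the target distribution this gives $Q^{k+1}=m$.

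The second objective in \eqref{eq:updates} is the mean squared error under the mixture that picks a uniform element of the dataset with probability $1-\lambda$ and a source transition otherwise. Every pair has positive probability under this mixture, by Assumption~\ref{as:ratio}. Given $X=x$, the label comes from the dataset with probability $w(x)$, so its mean is $w(x)\bar Y(x)+(1-w(x))m'(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $x_1,\dots,x_N$. Let $(X,Y)$ be the pair and label of a fresh target transition, independent of the dataset. Then $R$ is the mean of $(Q^{k+1}_\lambda(X)-Y)^2-(Q^{k+1}(X)-Y)^2$. Condition on $X=x$ and omit the argument $x$. By Proposition~\ref{prop:means},
\begin{equation}\label{eq:split}
Q^{k+1}_\lambda-Y=\underbrace{(m-Y)}_{=\,Q^{k+1}-Y}+\;w\,(\bar Y-m)+(1-w)(m'-m).
\end{equation}
The first two terms are independent and have mean zero, and the third is constant. On squaring, all cross terms therefore have mean zero, and the conditional excess at $x$ equals
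\begin{equation}\label{eq:exact}
w^2\Var\bar Y+(1-w)^2(m'-m)^2 .
\end{equation}
If $x\notin\Dh$, then $w=0$ and \eqref{eq:exact} is at most $\xi$. If $x\in\Dh$, then $\Var\bar Y=\sigma^2(x)/N(x)\le\varsigma$, and with $t=P_{\Dh}(x)/P_{\D'}(x)\in[\beta_l,\beta_u]$,
\[
0\le w=\frac{1-\lambda}{1-\lambda+\lambda/t}\le u,\qquad
0\le 1-w=\frac{\lambda}{(1-\lambda)t+\lambda}\le v,
\]
so \eqref{eq:exact} is at most $u^2\varsigma+v^2\xi$. The event $X\notin\Dh$ has probability $M$, which proves \eqref{eq:main}. In particular $R\le u^2\varsigma+(v^2+M)\xi$, and this implies \eqref{eq:published} when $M\le e^{-NC}$.

Now let the pairs be random. Given $X$, each $x_i$ independently differs from $X$ with probability at most $1-C$. Hence $\E[M]=\Pr(X\notin\Dh)\le(1-C)^N\le e^{-NC}$. Since $\xi$ does not depend on the dataset, averaging $R\le u^2\varsigma+(v^2+M)\xi$ gives \eqref{eq:average}.
\end{proof}

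\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

\begin{proof}
Choose a surjection $f:\mathcal{S}\to\{0,1\}$ and put $r(s,a)=f(s)$. Then $Q^1=r$, and the label at $k=1$ is $f(s)+\gamma f(s')$. Let the target dynamics keep the state, and let the source dynamics move to a state with the opposite value of $f$. Then $\varsigma=0$, and $(m'-m)^2=\gamma^2=\xi$ at every pair. The conditional excess \eqref{eq:exact} is nonnegative and equals $\xi$ outside $\Dh$, so $R\ge M\xi$ for all $\lambda\in(0,1]$. As $\lambda\to0$ we have $v\to0$, so the right-hand side of \eqref{eq:published} tends to $e^{-NC}\xi<M\xi$. Thus \eqref{eq:published} fails for all sufficiently small $\lambda>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weight}}\label{app:weight}

\begin{proof}
Since $M<1$ and neither $M$ nor $e^{-NC}$ depends on $\lambda$, it suffices to minimize $u^2\varsigma+v^2\xi$. This nonnegative expression vanishes at $\lambda=0$ if $\varsigma=0$, and at $\lambda=1$ if $\xi=0$. If $\beta_l=\beta_u=\beta$, then $u+v=1$, and therefore
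\[
(\varsigma+\xi)\big(u^2\varsigma+v^2\xi\big)=\varsigma\xi+(u\varsigma-v\xi)^2 .
\]
The square vanishes exactly when $(1-\lambda)\beta\varsigma=\lambda\xi$, that is, at $\lambda=\beta\varsigma/(\beta\varsigma+\xi)$.
\end{proof}

\end{document}
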